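# Exhausting the cut-like inequalities for the (Precedence Constrained) Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Precedence variable models for the Asymmetric Traveling Salesman Problem (ATSP) and the Precedence Constrained ATSP (PCATSP) are usually strengthened with cut-like inequalities. These bound the number of arcs between two disjoint node sets from below by an affine function of the precedence variables. We ask how strong the model becomes when *every* valid inequality of this form is added.

We show that, as each node of a metric instance receives more and more unconstrained copies, the bound converges to that of a linear program whose value is unchanged when the cost matrix is transposed. For the metric ATSP it follows that the worst-case integrality gap is exactly that of the subtour elimination model. For the metric PCATSP we construct $n$-node instances, with a single chain of precedences, on which the gap is $\Omega(n/\log^3 n)$ although a compact flow model gives the optimal value. The gap never exceeds $n$. We also disprove the conjecture that the $(f,g)$-disjoint path model projects to the GDDL and simple cut inequalities, and show that no family of cut-like inequalities implies that model.

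**Keywords:** traveling salesman, precedence constraints, valid inequalities, projection, multi-commodity flows, integrality gap

## 1 Introduction

An instance $I$ of the PCATSP consists of a complete directed graph $G=(V,A)$ with $V=\{1,\dots,n\}$, arc costs $c$, and an acyclic set $B$ of ordered pairs of nodes of $V\setminus\{1\}$. A *tour* is a Hamiltonian circuit that, starting at the depot 1, visits $i$ before $j$ for each $(i,j)\in B$. The least cost of a tour is $\mathrm{OPT}(I)$, and the ATSP is the case $B=\emptyset$. An instance is *metric* if its costs are nonnegative and satisfy the triangle inequality.

Let $x_{ij}$ indicate that arc $(i,j)$ is used. For distinct $i,j\neq1$, let $v_i^j$ indicate that $i$ precedes $j$. We write $x(P,Q)$ for the total value of the arcs from $P$ to $Q$. All the models in these variables contain the assignment constraints

$$x(\{i\},V\setminus\{i\})=x(V\setminus\{i\},\{i\})=1\quad\forall i\in V,\qquad x\ge0. \tag{1}$$

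Adding the subtour elimination constraints

$$x(V\setminus S,S)\ge1,\qquad\forall\,\emptyset\ne S\subsetneq V, \tag{2}$$

gives a linear programming (LP) bound that we denote by $\mathrm{SEC}(I)$.

Gouveia and Pires (1999) and Gouveia and Pesneau (2006) linked the two sets of variables in several ways. For distinct $i,k,j\neq 1$, the generalized disaggregated Desrochers and Laporte (GDDL) inequalities read

$$x(S',S)\ge v_i^k+v_k^j,\qquad\forall\text{ partitions }(S',S)\text{ of }V,\ \ 1,k\in S',\ \ i,j\in S. \tag{3}$$

For each cyclic shift $(p,q,w)$ of $(1,i,k)$, the simple cut inequalities read

$$x(S',S)\ge v_i^k,\qquad\forall\text{ partitions }(S',S)\text{ of }V\setminus\{w\},\ \ p\in S',\ \ q\in S. \tag{4}$$

Gouveia et al. (2018) derived (3) from their $(f,g)$-disjoint path model. In that model a flow $f^{i,k}$ carries $v_i^k$ units from 1 to $i$ avoiding $k$, a flow $g^{k,j}$ carries $v_k^j$ units from $k$ to $j$ avoiding 1, and

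$$f^{i,k}_{pq}+g^{k,j}_{pq}\le x_{pq},\qquad\forall(p,q)\in A. \tag{5}$$

They conjectured that the model is equivalent to (3) together with the simple cuts associated with $f$ and $g$. They also gave inequalities with three and four precedence variables, and rules for removing further nodes from the cuts. Their procedure can be continued to produce ever larger families.

We ask where this sequence of improvements ends. A *cut-like inequality* is any inequality

$$x(S',S)\ge\ell(v) \tag{6}$$

that holds for all tours of the instance, where $S'$ and $S$ are disjoint and $\ell$ is affine. The nodes of $W=V\setminus(S'\cup S)$ are called *removed*. There is no restriction on $W$ or on the coefficients of $\ell$. The *cut model* consists of (1) and all cut-like inequalities, and its LP bound is $\mathrm{CUT}(I)$.

This model is very large. With $S=\emptyset$ it contains every valid inequality on $v$ alone. Since $1-x_{ij}=x(V\setminus\{i,j\},\{j\})$, it contains every valid inequality $x_{ij}\le\ell(v)$. It therefore implies the LP relaxations of the models $M_1,\dots,M_5$ tested by Gouveia et al. (2018), with or without their node removals. It also contains the predecessor and successor inequalities of Balas et al. (1995). The following table summarizes what we prove about it.

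| Setting | Result | Proposition |
|---|---|---|
| ATSP, symmetric costs | $\mathrm{CUT}=\mathrm{SEC}$ | 2 |
| Metric PCATSP, many copies of each node | CUT converges to a bound that is the same for $c$ and its transpose | 5 |
| Metric ATSP | CUT and SEC have the same worst-case gap | 6 |
| A family of metric PCATSP instances | the $(f,g)$-disjoint path bound is at least $(2-o(1))\,\mathrm{CUT}$ | 7 |
| Metric PCATSP, one chain | the worst-case gap is $\Omega(n/\log^3n)$ and at most $n$ | 8 |

In addition, Proposition 3 gives a counterexample to the conjecture on twelve nodes.

The closest earlier result is that of Gouveia and Pesneau (2006), who showed that their basic GDDL model gives the bound SEC for the ATSP. The computations of Gouveia et al. (2018) show that larger families do improve on SEC for some asymmetric instances, so Proposition 6 cannot hold instance by instance. It is classical that cut conditions do not suffice for two commodities in a directed graph (see Schrijver, 2003, Part VII), and Letchford and Salazar-González (2016) use metrics as well as cuts when projecting their flow models. The difficulty here lies in the inequalities with removed nodes, which are sensitive to direction and which must all be satisfied by a single vector $v$. Comparing classes of inequalities by their worst case goes back to Goemans (1995), and copying nodes is a standard lifting device for the ATSP (Balas and Fischetti, 1993).

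## 2 Testing all cut-like inequalities at once

In this section we give a certificate that a point satisfies every cut-like inequality on a given pair of sets. We then apply it to a tour mixed with its reverse.

### 2.1 From cut-like inequalities to random tours ...

Given $S'$ and $S$, a *crossing* of a tour is an arc from $S'$ to $S$. The *mean* of a random tour is the expectation of its precedence vector.

**Proposition 1.** *A pair $(x,v)$ satisfies all cut-like inequalities on $(S',S)$ if and only if some random tour with mean $v$ has at most $x(S',S)$ crossings in expectation.*

*Proof.* Sufficiency follows by taking expectations in (6). Conversely, let $P$ be the convex hull of the pairs (number of crossings, precedence vector) of all tours, plus the ray in direction $(1,0)$. If no such random tour exists, then $(x(S',S),v)\notin P$. This point then violates an inequality $\alpha\xi\ge\ell(v')$, with $\alpha\ge0$, that is valid for all $(\xi,v')\in P$. If $\alpha>0$, then $\ell/\alpha$ gives a violated cut-like inequality. If $\alpha=0$, a large positive multiple of $\ell$ does. ∎

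**Remark 1.** *If no node is removed, a circuit and its reverse have the same number of crossings. More generally, a circulation has the same value in both directions across any partition of $V$.*

**Proposition 2.** *For the ATSP with symmetric costs, $\mathrm{CUT}(I)=\mathrm{SEC}(I)$.*

*Proof.* The inequalities (2) are cut-like, so $\mathrm{CUT}(I)\ge\mathrm{SEC}(I)$. For the converse, average an optimal solution of (1)–(2) with its transpose to obtain a symmetric optimal $x$, and set $v\equiv1/2$. A fixed tour that is reversed with probability $1/2$ has mean $v$. We choose that tour according to $(S',S)$, and may assume that both sets are nonempty.

If $W=\emptyset$, visit $S$ consecutively. This gives one crossing, and $x(S',S)\ge1$.

If $W=\{w\}$, visit $S'$, $S$ and $w$ in this cyclic order. The expected number of crossings is $1/2$, and

$$2x(S',S)+1=x(V\setminus S,S)+x(V\setminus S',S')\ge2 .$$

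If $|W|\ge2$, separate $S'$ from $S$ at both ends by removed nodes, so that there is no crossing. In each case Proposition 1 applies. ∎

### 2.2 ... and to a point that the flows reject

**Proposition 3.** *For $n=12$ and $B=\emptyset$, there is a point $(x,v)$ that satisfies (1), all simple cuts (4), and all cut-like inequalities without removed nodes, including (3), but does not extend to the LP relaxation of the $(f,g)$-disjoint path model.*

*Proof.* Partition $V$ into triples $Q_1,Q_i,Q_k,Q_j$ containing $1,i,k,j$, respectively. Let $T$ visit the triples in the cyclic order $Q_1,Q_j,Q_k,Q_i$, each in an independent uniformly random internal order. Let $x$ be the expected arc vector of $T$. It equals $1/3$ inside a triple, $1/9$ from a triple to the next one, and 0 elsewhere.

Reverse $T$ with probability $2/3$, and let $v$ be the mean of the result. Then $v_i^k=v_k^j=2/3$, and every entry of $v$ lies in $[1/3,2/3]$. By Remark 1 and Proposition 1, all inequalities without removed nodes hold.

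For (4) it is enough to show that $x(S',S)\ge2/3$ when one node $w$ is removed and both sets are nonempty. Let $Q$ be the triple containing $w$.

- If another triple meets both $S'$ and $S$, its internal arcs contribute $2/3$.
- If no triple meets both sets, two consecutive triples contribute at least $6/9$.
- Otherwise $Q\setminus\{w\}=\{a,b\}$ with $a\in S'$ and $b\in S$, and $x_{ab}=1/3$. The sequence consisting of $\{a\}$, the next three triples and $\{b\}$ has a step from $S'$ to $S$, which contributes at least another $3/9$.

Finally, $f^{i,k}$ must carry $2/3$ units out of $Q_1$, and $g^{k,j}$ must carry $2/3$ units into $Q_j$. Both can do so only on the arcs from $Q_1$ to $Q_j$. Since $x(Q_1,Q_j)=1<4/3$, the constraints (5) fail. ∎

The point also satisfies $x_{pq}\le v_p^q$ and $v_p^q+v_q^p=1$, so adding these basic constraints does not restore the conjecture.

## 3 Neutralizing the removed nodes

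In the example, $x$ runs in one direction while $v$ mostly describes the other. Removing one node does not reveal this, because the rest of its triple remains. Removing a whole triple might. In this section we deal with arbitrary removed sets. Every node receives many copies, and each copy has some probability of lying elsewhere in the tour. Removing a few copies then has little effect on $x(S',S)$. If many are removed, they can be placed between $S'$ and $S$ to eliminate crossings.

### 3.1 From a circulation on the original nodes ...

An *expansion* $\tilde I$ of a metric instance $I$ adds a set $C_z$ of $m_z$ *copies* of each $z\in V$, including the depot. The *cluster* of $z$ is $C_z\cup\{z\}$. Arcs inside a cluster cost 0, and arcs from the cluster of $z$ to that of $z'$ cost $c_{zz'}$. The depot and $B$ are unchanged, so the copies are unconstrained. The expansion is metric, and shortcutting shows that $\mathrm{OPT}(\tilde I)=\mathrm{OPT}(I)$.

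Number the positions in a tour of $I$ from 0, the depot, to $n-1$. The position of a node is its *home*. *Gap* $t$ lies between positions $t$ and $t+1$ modulo $n$, and gap $n-1$ is the *last gap*. Homes and gaps are both called *slots*.

Fix $\rho>0$. A *placement* gives each $z\in V$ a probability distribution $\mu_z$ on $\{\text{home},0,\dots,n-1\}$ such that

$$\mu_z(\text{home})\ge1/2,\qquad\mu_z(n-1)\ge\rho .$$

The *range* of $z$ is the set of gaps to which $\mu_z$ gives positive probability. The placement *suits* a vector $v$ if one of the following holds:

- **(a)** $\mu_z(t)=\rho$ for every node $z$ and every gap $t$;
- **(b)** $v$ is the precedence vector of a single tour, and the range of each node contains the two gaps next to it in this tour.

Consider a partition $(Z',Z,H)$ of $V$, whose parts may be empty, and a random tour with mean $v$. A gap is *closed* if it lies in the range of a node of $H$, and *open* otherwise. Under (a) or (b), the two nodes bordering an open gap lie outside $H$. Each $z\notin H$ puts a *token* in a slot drawn from $\mu_z$, independently of the tour and of the other tokens. We define two counts:

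- $N_1$ is the number of open gaps that lead from a node of $Z'$ to a node of $Z$.
- $N_2$ is the number of open gaps that hold the token of some node lying in a different part from the node preceding the gap.

**Proposition 4.** *Let $I$ be metric, let $y\ge0$ be a circulation on $G$, let $0<\delta<1$, and take a placement that suits $v$. Suppose that for every partition $(Z',Z,H)$ of $V$ some random tour with mean $v$ satisfies*

$$\mathbb E[N_1+N_2]\le(1-\delta)\,y(Z',Z). \tag{7}$$

*Let $d_z=y(\{z\},V\setminus\{z\})$, let $\theta_z$ be 3 divided by the least positive value of $\mu_z$, and let $\eta=\delta\rho^2/16$. If*

$$m_z\ge(d_z+\theta_z+1)/\eta,\qquad\forall z\in V, \tag{8}$$

*then $\mathrm{CUT}(\tilde I)\le c\cdot y$.*

### 3.2 ... to a feasible point of the cut model

*Proof of Proposition 4.* Since $\rho\le1/2$, we have $\eta\le\delta/64<1/64$. We define a point $(x,\tilde v)$ and verify the condition of Proposition 1 for every pair $(S',S)$.

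**The arc variables.** For distinct $p,q\in C_z$, and for $p'\in C_{z'}$ with $z'\ne z$, set

$$x_{zp}=x_{pz}=\frac1{m_z},\qquad x_{pq}=\frac{1-(d_z+1)/m_z}{m_z-1},\qquad x_{pp'}=\frac{y_{zz'}}{m_zm_{z'}} .$$

All other entries are zero. Then $x$ satisfies (1) and costs $c\cdot y$. By (8), every arc inside the cluster of $z$ has value at least $(1-\eta)/m_z$.

**The precedence variables.** Call a random tour of $\tilde I$ *standard* if it is produced as follows.

1. Draw a random tour $T$ of $I$ with mean $v$, and put each original node in its home.
2. Independently of $T$, and independently for different $z$, assign the copies of $z$ to slots. Each copy must have distribution $\mu_z$, and any two copies of $z$ must have a symmetric joint distribution.
3. Order the contents of each slot by any rule. Then reverse each slot independently with probability $1/2$, and concatenate the slots cyclically.

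The result respects $B$. We claim that all standard random tours have the same mean, which we take as $\tilde v$.

Let $p,q\ne1$ be distinct nodes. If they share a slot, or if one of them is in the home of the depot, reversing that slot exchanges their order. Each order then has conditional probability $1/2$. In all other cases their slots determine their order. For two copies of the same node, symmetry gives overall probability $1/2$.

For any other pair, the choices of home or gap are independent, have prescribed distributions, and are independent of $T$. In case (b), $v$ determines $T$, and the claim follows. In case (a), the conditional probability that $p$ precedes $q$ is as follows:

- if they are in the homes of $z$ and $z'$, it is $v_z^{z'}$, or $1/2$ when $z=z'$ or $1\in\{z,z'\}$;
- if both are in gaps, it is $1/2$;
- if $p$ is in the home of $z$ and $q$ is in a gap, it is $1-\frac1n\big(1+\sum_{u\ne1,z}v_u^z\big)$, or $1/2$ when $z=1$.

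The last formula holds because the gap is uniform and $1+\sum_{u\ne 1,z}v_u^z$ is the expected position of $z$. All these values depend only on $v$, which proves the claim.

**The random tour for a given cut.** Fix disjoint node sets $S',S$ of $\tilde I$, with removed set $W$. Let

$$H=\{z\in V:\ |C_z\cap W|\ge\theta_z\}.$$

Put every other $z$ in $Z'$ if $|C_z\cap S'|\ge|C_z\cap S|$, and in $Z$ otherwise. In the cluster of $z\in Z'$, call the nodes of $S'$ *regular* and those of $S$ *irregular*. For $z\in Z$, exchange the two terms.

Let $T$ be the random tour given by (7) for this partition. For $z\notin H$, send all copies of $z$ to the slot of its token.

For $z\in H$, let $w=|C_z\cap W|$, and divide $[0,1)$ into intervals whose lengths are the probabilities in $\mu_z$. Draw $U$ uniformly from $[0,1)$. Assign the points $(U+a)/w$, for $a=0,\dots,w-1$, to the removed copies by a uniformly random bijection, and send each of these copies to the slot of its interval. This is systematic sampling (Madow, 1949). Send the other copies of $z$ together to a slot drawn independently from $\mu_z$. The requirements of step 2 are met. Since $w\ge\theta_z$, every slot of positive probability under $\mu_z$ receives at least three removed copies.

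Call the homes of the nodes of $H$ closed and the other homes open. Every closed slot now contains at least three removed nodes, and the clusters of $H$ lie entirely in closed slots. Order each closed slot as

$$\text{one node of }W,\quad\text{its nodes of }S',\quad\text{one node of }W,\quad\text{its nodes of }S,\quad\text{its other nodes of }W .$$

No crossing has an end in such a slot, whether or not it is reversed. Order each open slot as

$$\text{its nodes of }S',\quad\text{its nodes of }W,\quad\text{its nodes of }S .$$

Together with the random reversals, this defines a standard random tour. It remains to show that its expected number of crossings is at most $x(S',S)$.

**A lower bound on the cut.** For $z\notin H$, let $\nu_z$ be the number of irregular nodes in its cluster, and let $\nu'_z$ be the number of these that are copies. Let $\gamma_z$ be the fraction of $C_z$ that is regular. By (8) and the choice of the partition,

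$$\gamma_z\ge1-\eta-\nu'_z/m_z\ge1-(\nu_z+1)\eta,\qquad\gamma_z\ge(1-\eta)/2. \tag{9}$$

For $z\in Z'$ and $z'\in Z$, the arcs from the regular copies of $z$ to those of $z'$ have total value

$$y_{zz'}\gamma_z\gamma_{z'}\ge y_{zz'}\big(1-2\eta-\nu'_z/m_z-\nu'_{z'}/m_{z'}\big).$$

Let $b_z$ be the value of the arcs from $S'$ to $S$ inside the cluster of $z$, minus $\eta\nu'_z$. Both the in-degree and the out-degree of $z$ in $y$ equal $d_z\le\eta m_z$. Summing therefore gives

$$x(S',S)\ge(1-2\eta)\,y(Z',Z)+\sum_{z\notin H}b_z. \tag{10}$$

The arcs between irregular nodes and regular copies give $b_z\ge\nu_z\big((1-\eta)\gamma_z-\eta\big)$. Using the first bound of (9) for $\nu_z\le4$ and the second for $\nu_z\ge5$, we obtain

$$b_z\ge1-4\eta\ \text{ if }\nu_z=1,\qquad b_z\ge2-14\eta\ge7/4\ \text{ if }\nu_z\ge2. \tag{11}$$

If $\nu_z=0$, then $b_z=0$.

**An upper bound on the crossings.** View the tour as a cyclic word in the labels $S'$, $S$ and $W$. We use three elementary facts.

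- Inserting a $W$ does not increase the number of crossings.
- Inserting an $S'$ or an $S$ increases it by 0 or 1.
- The increase is 0 if the new letter is next to an equal one, if it is an $S$ directly after a $W$, or if it is an $S'$ directly before a $W$.

Add to each open home a dummy letter, $S'$ for $z\in Z'$ and $S$ for $z\in Z$, ordered together with the nodes of that label. This can only increase the count.

First consider the subword formed by the closed slots, the dummies and the regular nodes. Each open home is a nonempty run of one label. Each open gap has at most two runs, and a run can differ from the preceding home only if the gap is counted in $N_2$. If there is no such run, the passage from the preceding home to the next one has a crossing exactly when the gap is counted in $N_1$. If there is one, the passage has at most one more crossing, the extreme case being $S',S,S',S$. The subword thus has at most $N_1+N_2$ crossings.

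Now insert the missing removed nodes, then the missing irregular copies in a fixed order, and finally the irregular original nodes. Call an irregular node *free* in any of the following cases: its slot is closed; its slot already contains a letter with its label; or its slot contains a removed node and was not reversed. A free node adds no crossing, and any other irregular node adds at most one.

Let $e_z$ be the expected number of irregular nodes in the cluster of $z$ that are not free. By (7), the expected number of crossings is at most $(1-\delta)y(Z',Z)+\sum_{z\notin H}e_z$. By (10), it suffices to have

$$(\delta-2\eta)\,y(Z',Z)+\sum_{z\notin H}(b_z-e_z)\ge0. \tag{12}$$

**Comparing the two bounds.** The first term of (12) is nonnegative, and clusters with $\nu_z=0$ contribute zero. There are three other kinds of cluster.

- Suppose $\nu_z\ge2$. The irregular copies share a slot, so at most one of them is not free. If $z$ itself is irregular, it is free whenever these copies are at home. Hence $e_z\le3/2$ and $b_z-e_z\ge1/4$.
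- Suppose that $z$ is the only irregular node of its cluster. If none of its copies is removed, then $b_z=1\ge e_z$. Otherwise $z$ is free whenever its copies are at home and that slot is not reversed, so $e_z\le3/4\le b_z$.
- Suppose that the only irregular node is a copy, which we call *lone*. Then $b_z-e_z\ge\Pr[\text{the lone copy is free}]-4\eta$.

If there are $s$ lone copies, we must cover a deficit of at most $4\eta s$, and we may assume $s\ge1$. Form as many disjoint pairs as possible of lone copies with equal labels. If there are $P$ pairs, then $s\le2P+2$. The later member of a pair is free whenever both lie in the last gap, which has probability at least $\rho^2\ge16\eta$. If $P\ge1$, the total gain is at least $16\eta P\ge4\eta s$, as required.

If $P=0$, then $s\le2$ and the deficit is at most $8\eta$. We use the first of the following cases that applies.

1. Some $\nu_z$ is at least 2. Its cluster has a surplus of $1/4\ge8\eta$.
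2. Some copy is removed. A given lone copy is then free with probability at least $\rho^2/2\ge8\eta$. Indeed, if $H\ne\emptyset$, the last gap is closed. If $H=\emptyset$, then with at least this probability the last gap holds both copies and is not reversed.
3. Both $Z'$ and $Z$ are nonempty. Since $H=\emptyset$, we have $N_1\ge1$, so $y(Z',Z)\ge1$ by (7). The first term of (12) is then at least $\delta-2\eta\ge8\eta$.
4. One of $Z'$ and $Z$ is empty, say $Z$. The other case is symmetric, with the arcs leaving $S'$ in place of those entering $S$. Here $S$ consists of one lone copy, of some node $z$, and of original nodes of other clusters. If $z\in W$, the lone copy is free with probability at least $1/4\ge 8\eta$. If $z\notin W$, every arc of positive value with its head in $S$ has its tail in $S'$. Then $x(S',S)=|S|$, which directly bounds the number of crossings of any tour.

In every case the expected number of crossings is at most $x(S',S)$. By Proposition 1, $(x,\tilde v)$ is feasible for the cut model. ∎

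## 4 Measuring the strength of the cut model

In this section we apply Proposition 4 twice. A uniform placement gives the exact limit of the bound, and a hierarchical placement gives a nearly linear gap.

### 4.1 From the limit of the bound ...

Let $I^M$ be the expansion of $I$ with $m_z=M$ for all $z$. Let $I^\top$ have the same depot and precedences as $I$, with costs $c^\top_{pq}=c_{qp}$. Define $\mathrm{REV}(I)$ as the minimum of $c\cdot y$ over all pairs $(y,v)$ such that $y\ge0$ is a circulation on $G$ and $(y,v)$ satisfies the cut-like inequalities *without removed nodes*.

**Proposition 5.** *For every metric PCATSP instance $I$,*

$$\lim_{M\to\infty}\mathrm{CUT}(I^M)=\mathrm{REV}(I)=\mathrm{REV}(I^\top)\le\min\{\mathrm{OPT}(I),\mathrm{OPT}(I^\top)\}.$$

*Proof.* By Remark 1, transposing $y$ preserves feasibility. This gives the second equality, and the inequality holds because every tour is feasible.

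Let $(x,\tilde v)$ be feasible for the cut model of $I^M$. Contracting the clusters turns $x$ into a circulation $y$ of equal cost. Let $v$ be the restriction of $\tilde v$ to the original nodes. Given a partition $(Z',Z)$ of $V$, apply Proposition 1 to the corresponding unions of clusters, and delete the copies from the resulting random tour. We obtain a random tour of $I$ with mean $v$ and at most $y(Z',Z)$ crossings in expectation. Hence $\mathrm{CUT}(I^M)\ge\mathrm{REV}(I)$.

Conversely, let $(y^*,v)$ attain $\mathrm{REV}(I)$, and let $0<\varepsilon<1$. Use placement (a) with $\rho=\varepsilon/n^2$. If $H\ne\emptyset$, all gaps are closed. In that case, and also when $Z'$ or $Z$ is empty, $N_1=N_2=0$ for any random tour with mean $v$. Such a tour exists by Proposition 1.

In the remaining case, Proposition 1 provides a random tour with mean $v$ and $1\le\mathbb E[N_1]\le y^*(Z',Z)$. The expected number of tokens in gaps is $n^2\rho=\varepsilon$, so $\mathbb E[N_1+N_2]\le(1+\varepsilon)y^*(Z',Z)$. Thus (7) holds with $\delta=\varepsilon$ and $y=\frac{1+\varepsilon}{1-\varepsilon}y^*$. For all large $M$, Proposition 4 gives $\mathrm{CUT}(I^M)\le\frac{1+\varepsilon}{1-\varepsilon}\mathrm{REV}(I)$. ∎

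**Proposition 6.** *Over all metric ATSP instances whose costs are not all zero,*

$$\sup_I\frac{\mathrm{OPT}(I)}{\mathrm{CUT}(I)}=\sup_I\frac{\mathrm{OPT}(I)}{\mathrm{SEC}(I)} .$$

*Proof.* One inequality follows from $\mathrm{CUT}\ge\mathrm{SEC}$. For the other, take any solution of (1)–(2) together with $v\equiv1/2$. The case $W=\emptyset$ in the proof of Proposition 2 does not use symmetry, so $\mathrm{REV}(I)\le\mathrm{SEC}(I)$. Now apply Proposition 5 and use $\mathrm{OPT}(I^M)=\mathrm{OPT}(I)$. ∎

The right-hand side is at least 2 (Charikar et al., 2006) and is finite (Svensson et al., 2020). The proposition does not depend on its value.

For the PCATSP, transposition can change the optimum considerably. Let $L_r$ be the instance with nodes $u_0,\dots,u_r$, depot $u_r$, and precedences $u_{r-1}\prec\dots\prec u_0$. Arc $(u_a,u_b)$ costs 1 if $a>b$ and 0 otherwise. The instance is metric and has a single tour, and

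$$\mathrm{OPT}(L_r)=r,\qquad\mathrm{OPT}(L_r^\top)=1 .$$

**Remark 2.** *In any expansion of $L_r$, every path from $u_{t+1}$ to $u_t$ costs at least 1. If $x$ is at least the sum of unit flows for $s$ of these $r$ pairs, its cost is therefore at least $s$.*

**Proposition 7.** *As $M\to\infty$, $\mathrm{CUT}(L_3^M)$ tends to 1, whereas the LP bound of the $(f,g)$-disjoint path model is at least 2 for every $M$. Hence no family of cut-like inequalities, together with (1), implies that model on all instances.*

*Proof.* We have $\mathrm{REV}(L_3)\ge1$, because at least one unit leaves the depot. Proposition 5 then gives the limit. With $(i,k,j)=(u_2,u_1,u_0)$, the precedences fix $v_i^k=v_k^j=1$. So (5) links a unit flow from $u_3$ to $u_2$ with one from $u_1$ to $u_0$, and Remark 2 applies. ∎

In terms of capacity, the factor 2 is best possible. By the max-flow/min-cut theorem, the simple cuts let each of $f$ and $g$ fit within $x$, so their sum fits within $2x$.

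### 4.2 ... to a nearly linear gap

The instances $L_r^M$ already show that the gap of the cut model is unbounded, but they use many copies of every node. We reduce the number by giving most nodes a short range. The circulation then needs arcs that bypass these nodes at every scale, and we arrange them as in a skip list (Pugh, 1990).

**Proposition 8.** *For every sufficiently large $N$ there is a metric PCATSP instance on $N$ nodes, with costs in $\{0,1\}$ and precedences forming a single chain, such that*

$$\mathrm{OPT}/\mathrm{CUT}=\Omega(N/\log^3N).$$

*Every metric PCATSP instance on $N$ nodes satisfies $\mathrm{OPT}\le N\cdot\mathrm{CUT}$.*

*Proof.* By (2), a feasible $x$ carries a unit flow between any two nodes. By the triangle inequality every arc therefore costs at most CUT, which gives the upper bound.

For the lower bound we expand $L_r$ with $r=2^h$, and write $z$ for $u_z$. Let $v$ be the vector of the only tour. Identify the gap from $t+1$ to $t$ with the unit interval $[t,t+1]$. The last gap leads from 0 to $r$. For $0\le j\le h$, the *dyadic intervals of level $j$* are the intervals $[a2^j,(a+1)2^j]\subseteq[0,r]$ with $a$ an integer. Together they form a binary tree. Let $\lambda(z)$ be the largest $j\le h$ such that $2^j$ divides $z$.

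Put $K=2(h+5)$. Let $y$ equal $K$ on the arc $(a,b)$ for each dyadic interval $[a,b]$, and $K(h+1)$ on the arc $(r,0)$. This is a circulation of cost $K(h+1)$, with $d_z=K(\lambda(z)+1)$.

Let $\mu_z$ give probability $1/2$ to the home and $\rho=1/4$ to the last gap. Spread the remaining $1/4$ evenly over the unit intervals in the one or two dyadic intervals of level $\lambda(z)$ that have $z$ as an endpoint. Each receives probability $2^{-\lambda(z)-2}$ or $2^{-\lambda(z)-3}$, and (b) holds. A unit interval is in the range of $z$ exactly when $z$ is an endpoint of a dyadic interval containing it.

We verify (7) with $\delta=1/2$. Fix $(Z',Z,H)$, and let $F$ be the number of arcs from $Z'$ to $Z$ in the support of $y$, so that $y(Z',Z)\ge KF$. Call a dyadic interval *open* if it contains an open unit interval. Its endpoints then lie outside $H$, and its parent, if any, is open. Call $[a,b]$ *forward* if $a\in Z'$ and $b\in Z$, *backward* if $a\in Z$ and $b\in Z'$, and *mixed* in either case.

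The two halves of an interval cannot both be backward, because they share an endpoint. The open backward intervals therefore form disjoint maximal descending paths in the tree. If the top of such a path is $[0,r]$, then the arc $(r,0)$ goes from $Z'$ to $Z$. Otherwise the top has an open parent that is not backward, and this forces its sibling to be forward. Distinct paths give distinct arcs, so there are at most $F$ paths.

Each path has at most $h+1$ members, of which at most one is a unit interval. A unit interval is counted in $N_1$ exactly when it is open and backward. So the unit intervals contribute at most $F$ to $N_1$, and there are at most $(h+2)F$ open mixed intervals.

Next, let $J_0$ be an open unit interval with ancestors $J_1,\dots,J_h$. If it receives the token of $z$, then $z$ is an endpoint of $J_{\lambda(z)}$. Consecutive intervals in this sequence share an endpoint. So if this token causes $J_0$ to be counted in $N_2$, some $J_i$ with $i\le\lambda(z)$ is mixed. The probability that $J_0$ receives the token of some $z$ with $\lambda(z)\ge i$ is at most

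$$\sum_{j\ge i}2\cdot2^{-j-2}=2^{-i}.$$

An interval of level $i$ contains $2^i$ unit intervals. Each open mixed interval thus accounts for at most 1 in $\mathbb E[N_2]$, and the unit intervals contribute at most $(h+2)F$ in total.

Finally, the last gap contributes at most 2 to $N_1+N_2$. It contributes only if $H=\emptyset$ and both $Z'$ and $Z$ are nonempty. In that case $F\ge1$, since the support of $y$ contains a Hamiltonian circuit. Altogether,

$$\mathbb E[N_1+N_2]\le(h+5)F\le\tfrac12\,y(Z',Z).$$

Proposition 4 now applies with $\eta=1/512$ and $\theta_z\le24\cdot2^{\lambda(z)}$. Both $\sum_z2^{\lambda(z)}$ and $\sum_zd_z$ are $O(rh)$, so (8) can be met with $O(rh)$ nodes. Given $N$, take the largest $h$ for which at most $N$ nodes are needed, and add copies to reach exactly $N$. Then $r=\Omega(N/\log N)$ and $h=O(\log N)$, while $\mathrm{OPT}=r$ and $\mathrm{CUT}\le2(h+5)(h+1)$. ∎

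In every tour of these instances, the $r$ paths from $u_{t+1}$ to $u_t$ are arc-disjoint. Linking their flows in a single constraint per arc, in the manner of Letchford and Salazar-González (2016), gives a valid compact model. By Remark 2 its LP bound is $r=\mathrm{OPT}$. Replacing that flow model by all valid cut-like inequalities therefore loses a factor $\Omega(N/\log^3N)$.

## 5 Conclusion

We have studied the model containing every valid cut-like inequality. When the nodes of a metric instance have many unconstrained copies, the inequalities with removed nodes add nothing in the limit, and the remaining ones cannot distinguish a circulation from its transpose. For the metric ATSP, further families of this form cannot improve the worst-case gap of the subtour elimination model. For the metric PCATSP they leave a nearly linear gap, even with one chain of precedences.

These are worst-case statements, and they are compatible with the good bounds observed on benchmark instances. They do indicate what to keep when combined flows are projected. If $S_1$ contains $i$ but not 1, and $S_2$ contains $j$ but not $k$, then (5) implies

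$$x\big(\delta^-(S_1)\cup\delta^-(S_2)\big)\ge v_i^k+v_k^j,$$

where $\delta^-(S)$ is the set of arcs entering $S$ and common arcs are counted once. With $S_1=V\setminus Q_1$ and $S_2=Q_j$, this inequality cuts off the point of Proposition 3. We have not tested such inequalities computationally. We also leave open the exact order of the gap between $n/\log^3n$ and $n$, and the gap of the cut model for the PCATSP with symmetric metric costs.
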